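# Adaptive Algorithms for Nonlinear Variational Inequalities in $\ell_p$ and $\ell_\infty$ with Optimal Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-coordinate adaptive methods are designed for box-shaped domains. For monotone variational inequalities, their known guarantees scale with the trace of a diagonal smoothness matrix, which can exceed the Lipschitz constant by a factor of the dimension. We determine which rates are possible without this loss. For $2\le p\le\infty$ and monotone operators whose Jacobian is bounded and $\nu$-Hölder in the $\ell_p$-norm, the optimal rate of deterministic algorithms that evaluate the operator $T$ times is
$$T^{-\min\{1,\ \nu+(2+\nu)/p\}},$$
up to a factor $T^{o(1)}$ and, for $p=\infty$, logarithms of the dimension. The Euclidean exponent $1$ is therefore attainable exactly when $\nu\ge (p-2)/(p+1)$.

For Lipschitz Jacobians, a per-coordinate algorithm converges at the rate $O(p/T)$ in every dimension, and at the rate $O(\ln d/T)$ on the cube. On the cube it is optimal up to logarithms for every modulus of continuity of the Jacobian. Our algorithms never evaluate the Jacobian and need no smoothness parameters. Their guarantees hold for the strong gap at the last point queried.

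## 1 Introduction

A monotone variational inequality is given by a convex set $\mathcal X\subseteq\mathbb R^d$ and a map $F$ with $\langle F(x)-F(y),x-y\rangle\ge0$ on $\mathcal X$. A solution is a point $x^*\in\mathcal X$ such that
$$\langle F(x^*),x^*-v\rangle\le0\qquad\forall v\in\mathcal X.$$
Convex minimization and convex-concave games are special cases. For Lipschitz operators in the Euclidean norm, mirror-prox converges at the optimal rate $1/T$ [Nem04]. Bach and Levy [BL19] and Ene and Nguyen [EN20] obtain this rate without knowing the Lipschitz constant.

On a box, the Euclidean bound loses a factor $d$. Changing the mirror map does not help, because every function that is $1$-strongly convex in $\ell_\infty$ has range $\Omega(d)$ on the unit cube [ST18]. Per-coordinate step sizes are the usual remedy. The guarantees of [EN20, ENV21] for them assume that one matrix $\mathbf B=\mathrm{diag}(\beta_1,\dots,\beta_d)$ controls $F$ on the whole domain, and they grow at least linearly in $\mathrm{Tr}(\mathbf B)$.

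This can bring the dimension back. On $[-\ln d,\ln d]^d$, take
$$F(x)=\nabla\ln\textstyle\sum_ie^{x_i}+Mx,$$
where $M$ is skew-symmetric with $\ell_\infty\to\ell_1$ norm at most $1$. The first two derivatives of $F$ are $O(1)$ in the $\ell_\infty$ geometry. However, each diagonal entry of the Jacobian equals $1/4$ somewhere, so $\mathrm{Tr}(\mathbf B)\ge d/4$.

For convex minimization, the Frank–Wolfe method has rate $1/T$ in every norm. It is natural to ask for a counterpart for variational inequalities: can a first-order method be fast when smoothness is measured in the norm of the domain?

We answer this question for all $\ell_p$-norms with $p\ge2$. Lipschitz continuity of $F$ is not enough: on the cube it allows no polynomial rate that is independent of the dimension. Any Hölder continuity of the Jacobian gives a polynomial rate, up to logarithms of the dimension, and a Lipschitz Jacobian gives the full rate $1/T$. We find the exact exponent in between. Table 1 summarizes the bounds.

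| Reference | Assumption | Bound |
|---|---|---|
| Mirror-prox [Nem04], Euclidean regularizer | Lipschitz $F$ | $O(d^{1-2/p}L/T)$ |
| Same analysis, regularizer $\lVert x\rVert_p^p$ | Lipschitz $F$, $p<\infty$ | $O_p(L/T^{2/p})$ |
| [EN20, ENV21] | $\mathbf B$-smooth $F$, $\beta_i\geq 1$, $p=\infty$ | $O(\sum_i\beta_i\ln(2\beta_i)/T)$ |
| **Theorem 3.1** | Lipschitz Jacobian | $O(\bar p\,(L+H)/T)$ |
| **Theorem 3.1** | Jacobian with modulus $\omega$ | $O(\bar p\,(L/T+\omega(1/T)))$ |
| **Theorem 3.2** | $\nu$-Hölder Jacobian | $\bar p^{3/2}\,T^{o(1)}\big(L/T+H/T^{\min\{1,\nu+(2+\nu)/p\}}\big)$ |
| **Theorem 3.3** | Jacobian with modulus $\omega$ | $\tilde\Omega\big(L/T+T^{-2/p}\,\omega(T^{-1-1/p})\big)$ |

*Table 1: Rates on a domain of $\ell_p$-radius $1$. Here $L$ bounds the Jacobian, $H$ is its Lipschitz or Hölder constant, and $\bar p=\min\{p,\max\{2,\ln d\}\}$. Our upper bounds are for the strong gap. The other rows are for the weak gap, which is smaller.*

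Our results concern exact evaluations and deterministic algorithms. Unlike [EN20], we do not treat noise, and we use two evaluations per iteration.

## 2 Preliminaries

**Domain and norms:** Unless stated otherwise, $2\le p\le\infty$ and $\|\cdot\|$ is the $\ell_p$-norm. For a matrix, $\|M\|=\max_{\|h\|,\|k\|\le1}\langle Mh,k\rangle$. The domain $\mathcal X$ is compact and convex, contains $0$, and lies in the ball of radius $R$ around $0$. Powers and square roots of vectors are taken coordinatewise.

**Smoothness:** The operator $F$ is monotone on $\mathcal X$ and continuously differentiable near $\mathcal X$. For $x,y\in\mathcal X$,
$$\|\nabla F(x)\|\le L,\qquad\|\nabla F(x)-\nabla F(y)\|\le\omega(\|x-y\|).\tag{1}$$
The modulus $\omega$ is non-negative, non-decreasing and concave. Thus $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. The choice $\omega\equiv2L$ imposes no condition. The Jacobian is *$\nu$-Hölder*, for $0\le\nu\le1$, if $\omega(r)\le Hr^\nu$.

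**Error functions:** The strong and weak gaps are
$$\mathrm{Gap}(x)=\max_{v\in\mathcal X}\langle F(x),x-v\rangle,\qquad\mathrm{Err}(x)=\max_{v\in\mathcal X}\langle F(v),x-v\rangle.$$
Monotonicity gives $\mathrm{Err}\le\mathrm{Gap}$ on $\mathcal X$.

**Normalization:** The algorithms are described for $R=1$ and $p=\bar p<\infty$. Replacing $p$ by $\bar p$ preserves (1) and multiplies the radius by at most $e$. Replacing $F(x)$ by $RF(Rx)$ on $\mathcal X/R$ preserves both gaps. It changes $L$ to $R^2L$ and $\omega(r)$ to $R^2\omega(Rr)$.

We use Grothendieck's inequality in Krivine's form; see [Pis12].

**Lemma 2.1.** *For every matrix $M$ and all finite sequences of vectors $h_t,k_t$,*
$$\Big|\sum_t\langle Mh_t,k_t\rangle\Big|\le2\|M\|\,\Big\|\sqrt{\textstyle\sum_th_t^2}\Big\|\,\Big\|\sqrt{\textstyle\sum_tk_t^2}\Big\|.$$

*Proof.* Let $y=\sqrt{\sum_th_t^2}$ and $z=\sqrt{\sum_tk_t^2}$. The sum has the form $\sum_{i,j}M_{ij}z_iy_j\langle\xi_i,\zeta_j\rangle$ for Euclidean unit vectors $\xi_i,\zeta_j$. Grothendieck's inequality bounds it by $K_G<2$ times its maximum over scalars $\xi_i,\zeta_j=\pm1$. That maximum is at most $\|M\|\|y\|\|z\|$. ∎

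We also use the uniform convexity of $\psi(u)=\|u\|^p$, a standard consequence of Clarkson's inequality:
$$\langle\nabla\psi(u),u'-u\rangle\le\psi(u')-\psi(u)-2^{-p}\|u'-u\|^p.\tag{2}$$

## 3 Algorithms and convergence guarantees

Both of our methods call the same online learner. In round $t$ it receives a hint $m_t$, plays $u_t\in\mathcal X$, and receives a loss vector $\ell_t$. We set $u_0=0$ and $\Delta_t=u_t-u_{t-1}$.

The learner works in phases and measures its movement on $K$ time scales. Consider a phase that starts in round $s$. For $1\le j\le K$, its *level-$j$ checkpoints* are $s$ and the later multiples of $b^{K-j}$. Every round is a level-$K$ checkpoint. Let $c_j(t)$ be the last level-$j$ checkpoint that is at most $t$, and define
$$S_t=\sum_{s<r\le t}\Delta_r^2,\qquad V_{j,t}=\sum_{c<c'\le t}\|u_{c'}-u_c\|^p,\qquad P_t^p=\big\|\sqrt{S_t}\big\|^p+\sum_{j=1}^KV_{j,t}.$$
The sum in $V_{j,t}$ is over pairs of consecutive level-$j$ checkpoints. Let $\psi_{t,j}=\psi$ if $c_j(t)=t$. Otherwise let $\psi_{t,j}(u)=\langle\nabla\psi(u_{c_j(t)}),u\rangle$. We use the convention $0^0=1$.

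> **Algorithm 1** (online learner with per-coordinate step sizes).
>
> Parameters: $\gamma_0>0$ and integers $K\ge1$, $b\ge2$. Set $\lambda=(36p)^{p/2}$, $\kappa=17\sqrt{pK}$, $\gamma=\gamma_0$ and $s=1$.
>
> In round $t$:
> 1. Let $h_t=m_t+\sum_{s\le r<t}\ell_r$ and play
> $$u_t=\arg\min_{u\in\mathcal X}\Big\{\frac{2K\lambda}{\gamma}\langle h_t,u\rangle+p\sum_{i=1}^dS_{t-1,i}^{p/2-1}u_i^2+\lambda\sum_{j=1}^K\psi_{t,j}(u)\Big\}.$$
> 2. Receive $\ell_t$. If $P_t\ge\kappa$, the phase is *complete*. In that case add $\max\{0,\max_{v\in\mathcal X}\sum_{r=s}^t\langle\ell_r,u_r-v\rangle\}$ to $\gamma$ and set $s=t+1$.

Step 1 minimizes a separable convex function. On a box it splits into $d$ scalar problems.

### 3.1 Algorithm for Lipschitz Jacobians and for the cube

> **Algorithm 2** (averaged queries).
>
> Run Algorithm 1 with $K=1$. Let $A_t=t(t+1)/2$, $x_0=0$ and $G_0=0$. For $t=1,\dots,T$:
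> 1. Let $y_t=(A_{t-1}x_{t-1}+tu_{t-1})/A_t$. Give the hint $m_t=A_tF(y_t)-G_{t-1}$ and obtain $u_t$.
> 2. Let $x_t=(A_{t-1}x_{t-1}+tu_t)/A_t$ and $G_t=A_tF(x_t)$. Give the loss $\ell_t=G_t-G_{t-1}$.
>
> Return $x_T$.

**Theorem 3.1.** *For every $\gamma_0>0$ and every $T$, Algorithm 2 satisfies*
$$\mathrm{Gap}(x_T)\le\frac{2\gamma_0}{T^2}+O(\bar pR^2)\cdot\min\Big\{\frac LT+\omega\Big(\frac RT\Big),\ \frac L{T^{2/p}}\Big\}.$$
*Suppose also that $p=\infty$ and that $\langle\nabla F(x)h,k\rangle\le\sqrt{h^\top\mathbf Bh}\sqrt{k^\top\mathbf Bk}$ for a positive diagonal matrix $\mathbf B$, all $x\in\mathcal X$ and all $h,k$. Then $\mathrm{Tr}(\mathbf B)/T$ may be included in the minimum.*

*Proof (sketch).* Monotonicity bounds $A_T\mathrm{Gap}(x_T)$ by the regret of the learner. The regret is governed by sums $\sum_tt\langle J_t\Delta_t,\Delta_{t+1}\rangle$ over single phases, where $J_t$ is an average of the Jacobian near $x_t$.

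Within a phase, $\|\sqrt{\sum_t\Delta_t^2}\|=O(\sqrt p)$. For a constant Jacobian, Lemma 2.1 then bounds the sum, even though $\sum_t\|\Delta_t\|^2$ may be large. The points $u_t$ can move quickly, but $x_t$ moves by only $O(1/t)$ per round. So $J_t$ has small total variation, and summation by parts reduces the problem to the constant case. The full proof is in Section C. ∎

**Comparison with prior work:** The closest results are the per-coordinate bounds of [EN20, ENV21]. Step sizes driven by iterate movement come from [BL19, ENV21], and the use of hints comes from optimistic online learning [RS13]. Theorem 3.1 matches the dependence on $\mathrm{Tr}(\mathbf B)$ up to a factor $\ln d$. Its first bound needs no such matrix, and gives $O(\ln^4d/T)$ on the example in the introduction. See [CRSN26] for later work on universal methods without per-coordinate steps.

Area convexity [She17, JT23] avoids the $\ell_\infty$ barrier for bilinear box-simplex and box-spectraplex games, with regularizers built from absolute values of the payoff data. The query complexity of bilinear games with a simplex player is studied in [KS24, KOS26]. Higher-order smoothness is usually exploited through oracles that return derivatives, as in [ZWZ+26]. We know of no earlier first-order method with a dimension-free $1/T$ rate for general smooth monotone operators in $\ell_p$ with $p>2$.

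The query points of Algorithm 2 are those of [KLBC19]; see also [Cut19]. Losses of the form $G_t-G_{t-1}$ are used in [CLWZ25] for games with linear utilities. In Euclidean space, last-iterate $1/T$ rates are known through anchoring [Dia20, YR21, COZ22]. Our Lemma C.1 applies monotonicity to consecutive iterates as those analyses do.

### 3.2 Algorithm for Hölder Jacobians

For finite $p$, the right exponent requires more. Over a fraction $1/m$ of the run, the points $x_t$ drift by about $1/m$, while the points $u_t$ typically vary by about $m^{-1/p}$. Our second algorithm nests the averaging, so that the queries in such a window typically lie within about $m^{-1-1/p}$ of each other.

Let $T=b^K$. Split $\{1,\dots,T\}$ recursively into $b$ equal intervals, forming a tree of depth $K$. For a node $I$, let $\bar u_I$ be the mean of $u_t$ over $t\in I$.

Each node has an affine map $\phi_I:\mathcal X\to\mathcal X$ whose linear part is $\eta_I$ times the identity. At the root, $\phi_I$ is the identity. If $I_1,\dots,I_b$ are the children of $I$ in order, then
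$$\phi_{I_i}(v)=\phi_I\Big(\frac{\bar u_{I_1}+\dots+\bar u_{I_{i-1}}+v}{i}\Big),\qquad\eta_{I_i}=\frac{\eta_I}i.$$
Put $F_I=(F\circ\phi_I)/\eta_I$ and $g_I=F_I(\bar u_I)$. Since $g_I=g_{I_b}/b$, only the leaves require evaluations of $F$. Write $I^-$ for the sibling immediately before $I$, with $g_{I^-}=0$ if there is none.

> **Algorithm 3** (nested averaged queries).
>
> Run Algorithm 1 with parameters $K,b$. For $t=1,\dots,T$, let $z_t=\sum_{I\ni t}g_{I^-}$ and do the following:
> 1. Give the hint $m_t=F_{\{t\}}(u_{t-1})-z_t$ and obtain $u_t$.
> 2. Give the loss $\ell_t=F_{\{t\}}(u_t)-z_t$.
>
> Return $x_T=\phi_{\{T\}}(u_T)=\frac1T\sum_tu_t$.

**Theorem 3.2.** *Suppose that $\omega(r)\le Hr^\nu$, and let $\alpha=\min\{1,\nu+(2+\nu)/p\}$. Algorithm 3 satisfies*
$$\mathrm{Gap}(x_T)\le O\Big(\frac{\gamma_0+\bar pKLR^2}{T}+\bar p^{3/2}\,b^2K^4(1+\ln b)^K\,\frac{HR^{2+\nu}}{T^\alpha}\Big).$$

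For a large budget of $N$ evaluations, take $K=\lceil\sqrt{\ln N}\rceil$ and $b=\lfloor(N/2)^{1/K}\rfloor$. Then $T=\Theta(N)$ and $b^2K^4(1+\ln b)^K=T^{o(1)}$. This choice does not depend on $L$, $H$ or $\nu$. The proof is in Section D.

### 3.3 Lower bounds

**Theorem 3.3.** *Let $T\ge2$, $d\ge(T+1)(T+2)$ and $\omega\le2L$. Let $\mathcal X$ be the $\ell_p$-ball of radius $R$. Consider any deterministic algorithm that evaluates $F$ at $T$ points of $\mathbb R^d$ and returns $\hat x$. There is an operator that is monotone and satisfies (1) on all of $\mathbb R^d$, for which*
$$\mathrm{Err}(\hat x)\ge\Omega(R^2)\cdot\Big(\frac LT+\frac{\omega(RT^{-1-1/p})}{T^{2/p}\ln^9T}\Big).$$

For $p=\infty$, this matches Theorem 3.1 up to logarithms for every modulus. For $L=R=1$ and $\omega(r)=\min\{r^\nu,2\}$, it gives $\tilde\Omega(T^{-\alpha})$. So the exponent in Theorem 3.2 is optimal for every $p$ and $\nu$.

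With $\omega\equiv2L$ on the cube, the error remains $\Omega(LR^2/\ln^9T)$. In contrast, smooth convex minimization on the cube has rate $\tilde\Theta(LR^2/T)$ [GN15]. The proof is in Section E.

### 3.4 Extensions

The *UMD constant* $\beta$ of a norm is the least number such that
$$\mathbb E\Big\|\sum_{j\le m}\varepsilon_j(Y_j-Y_{j-1})\Big\|^2\le\beta^2\,\mathbb E\|Y_m\|^2$$
for all signs $\varepsilon_j$ and all finitely valued martingales with $Y_0=0$.

**Theorem 3.4.** *Let $R$ and (1) refer to any norm with UMD constant $\beta$. Algorithm 2, with a different deterministic learner, satisfies*
$$\mathrm{Gap}(x_T)\le2\gamma_0/T^2+O(\beta^2R^2)\big(L/T+\omega(R/T)\big).$$

For $\ell_p$ and Schatten $p$-norms with $1<p<\infty$, the constant $\beta$ is bounded in terms of $p$ alone. For $p\in\{1,\infty\}$ it is $O(\ln d)$ [HNVW16, Ran02]. The theorem therefore covers nonlinear box-simplex games and spectral-norm balls. It bounds evaluations only, and we do not claim that its learner is efficient.

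## A Appendix outline

| Section | Contents |
|---|---|
| B | The regret of Algorithm 1 |
| C | Algorithm 2 and the proof of Theorem 3.1 |
| D | Algorithm 3 and the proof of Theorem 3.2 |
| E | The proof of Theorem 3.3 |
| F | The proof of Theorem 3.4 |

We take $R=1$ throughout, and $p=\bar p$ in Sections B–D. Lowering $p$ to $\bar p$ only improves the exponents in the upper bounds.

## B Analysis of algorithm 1

### B.1 Analysis of one phase

**Lemma B.1.** *Consider a phase with rounds $s,\dots,f$ and parameter $\gamma$. Fix $v\in\mathcal X$ and write $u_{f+1}$ for $v$. Then $\sum_{t=s}^f\langle h_t,u_t-u_{t+1}\rangle\le\gamma$. If the phase is complete, the sum is at most $-\gamma$.*

*Proof.* In this proof, set $\Delta_s=0$ and $\Delta_{f+1}=v-u_f$, and treat $f+1$ as a checkpoint of every level. Write $Q=\|\sqrt{S_{f+1}}\|$, $V_j=V_{j,f+1}$ and $P=P_{f+1}$. Then $P\ge P_f$. Let $D_t=S_{t-1}^{p/2-1}$ and $E=\sum_{t=s}^f\langle D_t,\Delta_{t+1}^2\rangle$.

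The optimality condition for $u_t$ gives
$$\frac{2K\lambda}\gamma\langle h_t,u_t-u_{t+1}\rangle\le p\big\langle D_t,\,u_{t+1}^2-u_t^2-\Delta_{t+1}^2\big\rangle+\lambda\sum_j\langle\nabla\psi(u_{c_j(t)}),\Delta_{t+1}\rangle.$$
Sum over $t$. Since $D_t$ is non-decreasing, the first terms add up to at most $p\langle D_f,v^2\rangle-pE$. Hölder's inequality gives $\langle D_f,v^2\rangle\le Q^{p-2}$.

Between consecutive level-$j$ checkpoints $c<c'$, the $j$-th inner products add up to $\langle\nabla\psi(u_c),u_{c'}-u_c\rangle$. By (2), their total over the phase is at most $1-2^{-p}V_j$. Hence
$$\frac{2K\lambda}\gamma\sum_{t=s}^f\langle h_t,u_t-u_{t+1}\rangle\le pQ^{p-2}+K\lambda-pE-(9p)^{p/2}\sum_jV_j.\tag{3}$$

Next we bound $Q$ using the negative terms. In each coordinate,
$$S_{t+1}^{p/2}-S_t^{p/2}\le\tfrac p2\,S_{t+1}^{p/2-1}\Delta_{t+1}^2.$$
If $\Delta_t^2+\Delta_{t+1}^2\le S_{t-1}/p$ in that coordinate, then $S_{t+1}^{p/2-1}\le2D_t$. Otherwise $S_{t+1}\le3p\max\{\Delta_t^2,\Delta_{t+1}^2\}$, and the right side is at most $\frac16(3p)^{p/2}(|\Delta_t|^p+|\Delta_{t+1}|^p)$. Summing over rounds and coordinates,
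$$Q^p\le pE+(3p)^{p/2}V_K.$$

We have $(9p)^{p/2}\ge(3p)^{p/2}+1$. We also have $pQ^{p-2}\le Q^p/2+\lambda$, by considering whether $Q^2\ge2p$. So the right side of (3) is at most $2K\lambda-P^p/2$, which proves the first claim. For a complete phase, $P^p\ge\kappa^p\ge8K\lambda$, which proves the second. ∎

### B.2 Putting everything together

Call $[s,f]$ *calm* if $s$ starts a phase, $f$ belongs to that phase, and $P_f<\kappa$.

**Lemma B.2.** *Suppose that $\ell_t-m_t=M_t\Delta_t$ for some matrices $M_t$. Let*
$$\Gamma=12\max_{t\le T}\|M_t\|+\max_{\text{calm }[s,f]\subseteq[1,T]}\Big|\sum_{s<t<f}\langle M_t\Delta_t,\Delta_{t+1}\rangle\Big|.$$
*Then $\sum_{t\le T}\langle\ell_t,u_t-v\rangle\le\gamma_0+3\Gamma$ for all $v\in\mathcal X$.*

*Proof.* Consider a phase $s,\dots,f$, and again write $u_{f+1}$ for the comparator $v$. Summation by parts gives
$$\sum_{t=s}^f\langle\ell_t,u_t-v\rangle=\sum_{t=s}^f\langle h_t,u_t-u_{t+1}\rangle+\sum_{t=s}^f\langle M_t\Delta_t,u_t-u_{t+1}\rangle.$$
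In the last sum, each term with $t\in\{s,f-1,f\}$ is at most $4\|M_t\|$. The remaining terms, if any, form the sum for the calm interval $[s,f-1]$, up to sign. So the last sum is at most $\Gamma$.

By Lemma B.1, the regret of a phase is at most $\Gamma+\gamma$, and that of a complete phase is at most $\Gamma-\gamma$. An update therefore raises $\gamma$ to at most $\max\{\gamma,\Gamma\}$. Thus $\gamma\le\max\{\gamma_0,\Gamma\}$ at all times.

Let $\gamma$ be the parameter of the last phase. By the update rule, the earlier phases have total regret at most $\gamma-\gamma_0$. The overall regret is at most $2\gamma-\gamma_0+\Gamma\le\gamma_0+3\Gamma$. ∎

## C Analysis of algorithm 2

### C.1 Analysis of the gap

**Lemma C.1.** *Let $F$ be monotone, let $a_t>0$, and let $u_t\in\mathcal X$. Put $A_t=\sum_{r\le t}a_r$, $x_t=A_t^{-1}\sum_{r\le t}a_ru_r$, $G_t=A_tF(x_t)$ and $G_0=0$. For every $v$,*
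$$A_T\langle F(x_T),x_T-v\rangle\le\sum_{t=1}^T\langle G_t-G_{t-1},u_t-v\rangle.$$

*Proof.* For $t\ge2$,
$$A_t(x_t-u_t)=A_{t-1}(x_{t-1}-u_t)=-\frac{A_tA_{t-1}}{a_t}(x_t-x_{t-1}).$$
Therefore
$$\langle G_t,x_t\rangle-\langle G_{t-1},x_{t-1}\rangle-\langle G_t-G_{t-1},u_t\rangle=-\frac{A_tA_{t-1}}{a_t}\langle F(x_t)-F(x_{t-1}),x_t-x_{t-1}\rangle\le0.$$
For $t=1$ the left side is zero. Sum over $t$ and subtract $\langle G_T,v\rangle$ from both sides. ∎

### C.2 Analysis of the loss

Let $J_t$ be the mean of $\nabla F$ on the segment $[y_t,x_t]$. Since $x_t-y_t=t\Delta_t/A_t$, we have $\ell_t-m_t=M_t\Delta_t$ with $M_t=tJ_t$.

Every point of $[y_t,x_t]$ or $[y_{t+1},x_{t+1}]$ is within $4/t$ of $x_t$. So, for $t<T$,
$$\|M_{t+1}-M_t\|\le L+t\,\omega(8/t)\le L+8T\omega(1/T).$$
Set $M_0=0$ and write $M_t=\sum_{r\le t}(M_r-M_{r-1})$. On a calm interval, apply Lemma 2.1 to each matrix $M_r-M_{r-1}$ and the rounds $t\ge r$. This gives
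$$\Big|\sum_{s<t<f}\langle M_t\Delta_t,\Delta_{t+1}\rangle\Big|\le2\kappa^2\sum_{r\le T}\|M_r-M_{r-1}\|\le2\kappa^2\big(TL+8T^2\omega(1/T)\big).\tag{4}$$

By Hölder's inequality, the left side of (4) is also at most
$$TL\sum_{s<t\le f}\|\Delta_t\|^2\le LT^{2-2/p}\kappa^2.$$
Under the assumption on $\mathbf B$, it is at most $T\sum_i\beta_iS_{f,i}\le T\,\mathrm{Tr}(\mathbf B)\kappa^2$. In that case we also have $\|M_t\|\le T\,\mathrm{Tr}(\mathbf B)$.

### C.3 Putting everything together

Lemmas C.1 and B.2 give $A_T\mathrm{Gap}(x_T)\le\gamma_0+3\Gamma$. We have $A_T\ge T^2/2$, $\|M_t\|\le TL$ and $\kappa^2=289p$. Substituting the three bounds above proves Theorem 3.1. ∎

## D Analysis of algorithm 3

### D.1 Analysis of the gap

**Lemma D.1.** *For every $v$, we have $T\langle F(x_T),x_T-v\rangle\le\sum_t\langle\ell_t,u_t-v\rangle$.*

*Proof.* Each $F_I$ is monotone. Apply Lemma C.1 to $F_I$ with unit weights and the points $\bar u_{I_1},\dots,\bar u_{I_b}$. The vector $G_i$ of that lemma is $g_{I_i}$. Multiplying by $|I|/b$ gives
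$$|I|\langle g_I,\bar u_I-v\rangle\le\sum_{i=1}^b|I_i|\langle g_{I_i},\bar u_{I_i}-v\rangle-\sum_{i=1}^b\sum_{t\in I_i}\langle g_{I_i^-},u_t-v\rangle.$$
Add these inequalities over all internal nodes. The terms $|I|\langle g_I,\bar u_I-v\rangle$ cancel except at the root and the leaves. What remains is the claim. ∎

### D.2 Analysis of the loss

We have $\ell_t-m_t=M_t\Delta_t$, where $M_t$ is the mean of $\nabla F$ on the segment $\phi_{\{t\}}([u_{t-1},u_t])$. We bound the resulting sums one scale at a time, as in Young integration [You36].

**Lemma D.2.** *On every calm interval,*
$$\Big|\sum_{s<t<f}\langle M_t\Delta_t,\Delta_{t+1}\rangle\Big|\le4L\kappa^2+16Hb^2K^2\kappa^3(1+\ln b)^K\,T^{1-\alpha}.$$

*Proof.* Let $W=\{t:s<t<f\}$. For a node $I=\{c+1,\dots,c'\}$, define
$$r_I=\mathrm{diam}\{u_c,\dots,u_{c'}\},\qquad q_I=\Big\|\sqrt{\textstyle\sum_{t\in I\cap W}(\Delta_t^2+\Delta_{t+1}^2)}\Big\|.$$
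Let $\mathcal N_j$ be the set of nodes of depth $j$ that meet $W$. Since $x\mapsto x^{p/2}$ is superadditive,
$$\sum_{I\in\mathcal N_j}q_I^p\le(\sqrt2\kappa)^p.\tag{5}$$

All but at most two nodes in $\mathcal N_j$ satisfy $[c,c']\subseteq[s,f]$. For such a node and $j<K$, each difference $u_t-u_c$ with $t\in I$ is a sum of at most $bK$ increments of $u$ across proper descendants of $I$. These increments occur in the sums $V_{j',f}$, and different nodes of $\mathcal N_j$ use different terms. The two exceptional nodes have $r_I\le2$. Hence
$$\sum_{I\in\mathcal N_j}r_I^p\le(2bK\kappa)^p+2^{p+1}\le(4bK\kappa)^p.\tag{6}$$

For $t\in I$, the segment defining $M_t$ lies in $\phi_I(\mathrm{conv}\{u_c,\dots,u_{c'}\})$. So $\|M_t-M_{t'}\|\le H(\eta_Ir_I)^\nu$ for all $t,t'\in I$.

Set $M_I=M_{\min I}$. Write $M_t$ as $M_{\mathrm{root}}$ plus the differences $M_{\mathrm{child}}-M_{\mathrm{parent}}$ along the path to $\{t\}$, and apply Lemma 2.1 to each matrix. A node $I$ has $b$ children, each with $q_{\mathrm{child}}\le q_I$. Thus
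$$\Big|\sum_{t\in W}\langle M_t\Delta_t,\Delta_{t+1}\rangle\Big|\le4L\kappa^2+2Hb\sum_{j=0}^{K-1}\sum_{I\in\mathcal N_j}\eta_I^\nu r_I^\nu q_I^2.\tag{7}$$

Let $\theta=(2+\nu)/p$. If $\theta\ge1$, then Hölder's inequality, (5), (6) and $\eta_I\le1$ bound the inner sum by $8bK\kappa^3$. If $\theta<1$, Hölder's inequality gives the same bound multiplied by
$$\Big(\sum_{I\text{ of depth }j}\eta_I^{\nu/(1-\theta)}\Big)^{1-\theta}=\Big(\sum_{i=1}^bi^{-\nu/(1-\theta)}\Big)^{j(1-\theta)}\le(1+\ln b)^K\,T^{\max\{0,1-\theta-\nu\}}.$$
The last step uses $\sum_{i\le b}i^{-a}\le(1+\ln b)\,b^{\max\{0,1-a\}}$. The exponent of $T$ equals $1-\alpha$. Substituting in (7) completes the proof. ∎

### D.3 Putting everything together

Lemmas D.1 and B.2 give $T\,\mathrm{Gap}(x_T)\le\gamma_0+3\Gamma$. Lemma D.2, together with $\|M_t\|\le L$ and $\kappa=17\sqrt{pK}$, proves Theorem 3.2. ∎

## E Lower bounds

### E.1 Reduction to zero-chains

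Let $n=T+1$. Following [CDHS20], call $\Phi:\mathbb R^n\to\mathbb R^n$ a *zero-chain* if the following holds for every $t\ge1$: whenever $w_j=0$ for all $j\ge t$, we have $\Phi_j(w)=0$ for all $j>t$. The next lemma is the usual resisting-oracle argument.

**Lemma E.1.** *Let $\Phi$ be a monotone zero-chain satisfying (1) on $\mathbb R^n$. Suppose that some $v$ with $\|v\|\le1$ has $\langle\Phi(v),w-v\rangle\ge\epsilon$ whenever $w_n=0$. Then every algorithm as in Theorem 3.3 has $\mathrm{Err}(\hat x)\ge\epsilon$ on some admissible operator.*

*Proof.* Reserve $n$ disjoint blocks of $n+1$ coordinates. Let $z_1,\dots,z_T$ be the queries and let $z_n=\hat x$. After seeing $z_t$, choose a vector of dual norm $1$ that is supported on block $t$ and orthogonal to $z_1,\dots,z_t$. Make it row $t$ of a matrix $V$. The final operator is $F(z)=V^\top\Phi(Vz)$.

We have $(Vz_t)_j=0$ for $j\ge t$. So $F(z_t)$ depends only on the first $t$ rows, and the queries can be answered consistently.

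The matrix $V$ maps the unit ball of $\ell_p^d$ onto that of $\ell_p^n$. Hence $F$ is monotone and satisfies (1), and $v$ has a preimage in $\mathcal X$. Since $(V\hat x)_n=0$, this preimage shows that $\mathrm{Err}(\hat x)\ge\epsilon$. ∎

The term $L/T$ comes from a classical linear chain; compare [Nem92]. Let $\rho=n^{-1/p}$ and
$$\Phi_j(w)=\frac L{2n^{1-2/p}}(w_{j+1}-w_{j-1}),\qquad w_0=\rho,\quad w_{n+1}=0.$$
This is an affine zero-chain whose Jacobian is skew-symmetric and has norm at most $L$. Taking $v=\rho\mathbf 1$ gives $\epsilon=L/(2n)$.

### E.2 A nonlinear zero-chain

The second operator maps $w$ to a probability vector $\mu$ that favors large entries of $w$ and early indices. It is regularized at index $j$ in proportion to the mass remaining from $j$ onward. This is enough for stability, yet too weak to spread mass along a run of equal entries at the end of $w$.

Let $\delta=1/n$ and $q=3+\lceil2\log_2n\rceil$. Define $g(m)=2m-\frac q{q+1}m^{1+1/q}$. This function is strictly concave, and $m\le g(m)\le2m$ on $[0,1]$. For $\mu$ in the probability simplex, put
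$$\tau_j=\delta+\sum_{i\ge j}\mu_i,\qquad N_j(\mu)=j\delta+\sum_{i\le j}g(\mu_i)-\tau_jg'(\mu_j).$$
Let $\mu(w)$ be a point of the simplex with $\langle N(\mu)-w,\tilde\mu-\mu\rangle\ge0$ for all $\tilde\mu$ in the simplex. Such a point exists because $N$ is continuous.

**Lemma E.2.** *The point $\mu(w)$ is unique. The map $\mu$ is a monotone zero-chain, and $\mu(-5,\dots,-5,-1)=e_n$.*

*Proof.* Let $B(m,\tilde m)=g(m)+g'(m)(\tilde m-m)-g(\tilde m)$, which is positive for $m\ne\tilde m$. Exchanging the order of summation gives
$$\langle N(\mu)-N(\tilde\mu),\mu-\tilde\mu\rangle=\sum_j\big(\tau_jB(\mu_j,\tilde\mu_j)+\tilde\tau_jB(\tilde\mu_j,\mu_j)\big).$$
So $N$ is strictly monotone. This proves that $\mu(w)$ is unique and monotone in $w$.

The defining condition says that $w_j-N_j(\mu)$ attains its maximum $c$ at every index in the support of $\mu$. Equivalently, there are $c\in\mathbb R$ and $\theta\in\mathbb R^n$ such that
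$$w_j=c+j\delta+\sum_{i\le j}g(\mu_i)+\tau_j(\theta_j-2),\qquad\mu_j=(\theta_j)_+^q,\qquad\sum_j\mu_j=1.\tag{8}$$
In particular, $\theta_j\le1$ for all $j$.

Suppose that $w$ vanishes from index $t$ onward and that the last index of the support is $j+1>t$. Subtracting equations $j$ and $j+1$ gives
$$\tau_{j+1}(\theta_j-\theta_{j+1})=\delta+g(\mu_{j+1})+\mu_j(2-\theta_j)\ge\delta+\mu_{j+1}=\tau_{j+1}.$$
Then $\theta_j\ge1+\theta_{j+1}>1$, a contradiction. So $\mu$ is a zero-chain.

Finally, $N_n(e_n)-N_j(e_n)=g(1)+2-(j-1)\delta\le4$ for $j<n$. This gives the last claim. ∎

**Lemma E.3.** *The map $\mu$ is twice continuously differentiable. As maps from $\ell_\infty$ to $\ell_1$, its first and second derivatives have norms $O(\ln^2n)$ and $O(n\ln^9n)$.*

*Proof.* Fix a solution of (8). Let $E=\{j:\theta_j>0\}$ and $\sigma_j=q(\theta_j)_+^{q-1}$.

*Weights.* With $\tau_{n+1}=\delta$, we have $\mu_j/\tau_j\le\ln(\tau_j/\tau_{j+1})$. Splitting according to whether $\theta_j\ge1/2$ gives
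$$\sum_{j\in E}\frac{\theta_j^{q-2}}{\tau_j}\le4\sum_j\frac{\mu_j}{\tau_j}+n^22^{2-q}\le4\ln(n+1)+1.\tag{9}$$
Let $\Lambda=q(4\ln(n+1)+1)=O(\ln^2n)$. Since $\sigma_j\ge q\mu_j$ and $\tau_j\le2$, we obtain $1\le\sum_j\sigma_j/\tau_j\le\Lambda$.

*The linearized system.* Differentiating (8) gives
$$\dot w_j=\dot c+(C\dot\mu)_j+\tau_j\dot\theta_j,\qquad\dot\mu_j=\sigma_j\dot\theta_j,\qquad\sum_j\dot\mu_j=0,\tag{10}$$
where $C_{ji}=(2-\theta_i)\mathbf 1_{i\le j}-(2-\theta_j)\mathbf 1_{i\ge j}$. The matrix $C$ is skew-symmetric, and its entries on $E\times E$ are at most $2$ in absolute value.

We need the following estimate. Suppose that $y_j=\sigma_j\xi_j$ and $\zeta_j=a+(Cy)_j+\tau_j\xi_j$, with $|\zeta_j|\le Z$ on $E$ and $|\sum_jy_j|\le Z$. Then
$$\|y\|_1\le5\Lambda Z,\qquad\tau_j|\xi_j|\le27\Lambda Z\quad\text{for }j\in E.\tag{11}$$
To prove it, note that $\|y\|_1=\sum_{j\in E}(\sigma_j/\tau_j)\,\tau_j|\xi_j|$. So some $j\in E$ has $\tau_j|\xi_j|\le\|y\|_1$. The equation for this $j$ gives $|a|\le Z+3\|y\|_1$. By Cauchy–Schwarz and skew-symmetry,
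$$\frac{\|y\|_1^2}\Lambda\le\sum_j\tau_j\sigma_j\xi_j^2=\langle\zeta,y\rangle-a\sum_jy_j\le4Z\|y\|_1+Z^2.$$
This gives the first part of (11). The second follows from $\tau_j|\xi_j|\le Z+|a|+2\|y\|_1$.

Taking $Z=0$ shows that (10) with $\dot w=0$ forces $\dot\mu=0$ and $\dot c=0$, and hence $\dot\theta=0$. The system (8) is $C^2$ in $(\theta,c)$. By the inverse function theorem and uniqueness, $\mu$ is $C^2$.

*First derivative.* Move $w$ along a line with $\|\dot w\|_\infty\le1$. By (11), $\|\dot\mu\|_1\le5\Lambda$, and $|\dot\theta_j|\le27\Lambda/\tau_j\le27\Lambda n$ on $E$.

*Second derivative.* Write $\ddot\mu=y+r$, where $y_j=\sigma_j\ddot\theta_j$ and $r_j=q(q-1)(\theta_j)_+^{q-2}\dot\theta_j^2$. By (9) and $\tau_j\ge1/n$, we have $\|r\|_1=O(nq\Lambda^3)$. Differentiating (10) gives
$$-(Cr)_j-(\dot C\dot\mu)_j-\dot\tau_j\dot\theta_j=\ddot c+(Cy)_j+\tau_j\ddot\theta_j,\qquad\sum_jy_j=-\sum_jr_j.$$
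The entries of $\dot C$ on $E\times E$ are $O(\Lambda n)$, and $|\dot\tau_j|\le5\Lambda$. So (11) applies with $Z=O(nq\Lambda^3)$. It gives
$$\|\ddot\mu\|_1=O(nq\Lambda^4)=O(n\ln^9n).$$
Polarization extends the bound to mixed second derivatives. ∎

### E.3 Putting everything together

Let $\rho=n^{-1/p}/5$ and $\Phi(w)=a\rho\,\mu(w/\rho)$. Since $\|\cdot\|_\infty\le\|\cdot\|_p$, Lemma E.3 gives an absolute constant $C_0$ such that $\|\nabla\Phi\|\le\frac12C_0a\ln^9n$ and
$$\|\nabla\Phi(w)-\nabla\Phi(w')\|\le C_0a\ln^9n\cdot\min\{1,\ n\|w-w'\|/\rho\}.$$
Choose $a=\omega(\rho/n)/(C_0\ln^9n)$. Since $\omega$ is concave, non-decreasing and at most $2L$, the operator $\Phi$ satisfies (1).

The point $v=\rho(-5,\dots,-5,-1)$ lies in the unit ball, and $\Phi(v)=a\rho e_n$. Lemma E.1 applies with
$$\epsilon=a\rho^2=\Omega\Big(\frac{\omega(T^{-1-1/p})}{T^{2/p}\ln^9T}\Big).$$
The larger of this value and $L/(2n)$ is at least half of their sum. This proves Theorem 3.3. ∎

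## F Algorithm for other norms

We construct the learner by Burkholder's method [Bur84]. That method was brought to online learning in [FRS17], where it is applied to the losses. Here it is applied to the iterates.

For a path $\pi=(0,w_1,\dots,w_k)$ with $w_0=0$, let $Q(\pi)^2=\mathbb E\|\sum_j\varepsilon_j(w_j-w_{j-1})\|^2$, where the $\varepsilon_j$ are independent random signs. Define
$$\Psi(\pi)=\inf_Y\ \mathbb E\Big[\|w_k+Y_m\|^2-\frac{Q(\pi,w_k+Y_1,\dots,w_k+Y_m)^2}{4\beta^2}\Big].$$
The infimum is over finitely valued martingales of any finite length with $Y_0=0$. The function $\Psi$ has four properties.

1. **It is finite and continuous on paths of each length.** Put $y^2=\mathbb E\|Y_m\|^2$. The expectation is at least $(y-\|w_k\|)^2-(Q(\pi)+\beta y)^2/4\beta^2$. So on a bounded set of paths we may restrict to bounded $y$. The expectations are then uniformly Lipschitz in $\pi$.
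2. **$\Psi(\pi)\le\|w_k\|^2-Q(\pi)^2/4\beta^2$.** Take $Y=0$.
3. **If $w_k=\sum_ia_iz_i$ is a convex combination, then $\Psi(\pi)\le\sum_ia_i\Psi(\pi,z_i)$.** Move to $z_i$ with probability $a_i$ and continue with a nearly optimal martingale.
4. **$\Psi(0,w)\ge0$.** The UMD inequality gives $\Psi((0))\ge0$. Now use property 3 and $\Psi(0,w)=\Psi(0,-w)$.

Fix $\pi$ and $h$. Map each $u\in\mathcal X$ to the convex hull of the minimizers of $z\mapsto\langle h,z\rangle+\gamma\Psi(\pi,u,z)$ over $\mathcal X$. By property 1 and Kakutani's theorem, this map has a fixed point $u$. Averaging over the minimizers that represent $u$ and using property 3 gives
$$\langle h,u-z\rangle\le\gamma\big(\Psi(\pi,u,z)-\Psi(\pi,u)\big)\qquad\forall z\in\mathcal X.\tag{12}$$

Modify Algorithm 1 in two places. In round $t$, play such a fixed point for $\pi=(0,u_s,\dots,u_{t-1})$ and $h=h_t$. In the completion test, use $P_t=Q(0,u_s,\dots,u_t)$ and $\kappa=3\beta$.

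Summing (12) over a phase and using properties 2 and 4 proves Lemma B.1 for this learner. Here we use that $Q$ does not decrease when a point is appended. Lemma B.2 then holds with the same proof.

In place of Lemma 2.1, use the identity
$$\sum_t\langle Mh_t,k_t\rangle=\mathbb E\Big\langle M\sum_t\varepsilon_th_t,\ \sum_t\varepsilon_tk_t\Big\rangle.$$
Deleting terms does not increase the second moment of a random signed sum. So Cauchy–Schwarz gives (4) on every calm interval. The argument of Section C.3 now proves Theorem 3.4. ∎
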